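\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,xcolor,xspace}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EXPTIME}{\textsc{Exptime}\xspace}
\newcommand{\VPTA}{\textsf{VPTA}\xspace}
\newcommand{\CARET}{\textsf{CaRet}\xspace}
\newcommand{\ECNTL}{\textsf{EC\_NTL}\xspace}
\newcommand{\NMITLS}{\textsf{NMITL}$_{(0,\infty)}$\xspace}
\newcommand{\LNTL}{\textsf{LNTL}\xspace}
\newcommand{\MAP}{\textit{MAP}\xspace}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Bu}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\U}{\widehat{\mathsf{U}}}
\newcommand{\Si}{\widehat{\mathsf{S}}}
\newcommand{\glob}{\mathsf{g}}
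\newcommand{\abs}{\mathsf{a}}
\newcommand{\caller}{\mathsf{c}}
\newcommand{\loc}{\ell}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\eps}{\varepsilon}

\title{Timed Context-Free Temporal Logics with Local Time:\\ Model Checking up to Any Positive Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The timed context-free temporal logics of Bozzelli, Murano and Peron follow the computation of a procedure by skipping its nested calls, but they still count the time spent in those calls. Measuring the procedure's own execution time requires a stopwatch for each activation on the stack, and a single stopwatch already makes timed verification undecidable. We extend their decidable logic \NMITLS with until and since modalities that constrain this \emph{local time} along abstract paths by arbitrary intervals. We prove that satisfiability of the resulting logic, and model checking of Visibly Pushdown Timed Automata against it, are decidable up to any given positive tolerance on the local-time constraints. The algorithm handles finite and infinite timed words and runs in doubly exponential time. The clocks of the automaton and the wall-clock constraints of the formula are interpreted exactly. No bound is assumed on recursion depth, elapsed time, or the number of events per time unit. We also show that both the tolerance and the stack discipline are needed. The exact problem is undecidable, and if execution time is measured for two interleaved threads, then the problem stays undecidable even when errors by an arbitrary constant factor are tolerated.
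\end{abstract}

\section{Introduction}

Model checking of recursive programs rests on pushdown automata and on specification formalisms that can see calls and returns. The standard ones are Visibly Pushdown Automata~\cite{AM04} and the temporal logic \CARET~\cite{AEM04}. In \CARET, a requirement can be imposed on an \emph{abstract path}, which follows one activation of a procedure and jumps over the calls that it makes.

Bozzelli, Murano and Peron~\cite{BMP18} brought this theory to dense time. They introduced the expressively equivalent logics \ECNTL and \NMITLS, and showed that model checking Visibly Pushdown Timed Automata (\VPTA)~\cite{BER94} against them is \EXPTIME-complete. Their abstract modalities jump over the \emph{events} of a nested call, but not over its \emph{duration}. Hence they measure response times. The other basic quantity of real-time software is the execution time of an activation, which does not grow while the activation is suspended by a call or an interrupt. We call it \emph{local time}. Typical requirements involve both quantities: if every handler stays within its execution budget, then every deadline is met.\vspace{0.1cm}

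\noindent\textbf{Execution time in real-time verification.} Combining the two notions of time has repeatedly led to undecidability. Reachability is undecidable for timed automata~\cite{AD94} with one stopwatch~\cite{HKPV98}, for recursive timed automata~\cite{TW10} and timed recursive state machines~\cite{BMP10}, and for nested timed automata with frozen clocks and several global clocks~\cite{LOY15}. So are preemptive schedulability of general task automata~\cite{FKPY07} and model checking of interrupt timed automata against an event-clock logic~\cite{BHS12}. The decidable cases in these works restrict the number of clocks or the interaction between the two kinds of time. The same holds for linear temporal logic with cost constraints, whose decidable case has a single clock~\cite{BLM08}.

Approximation is a natural way out. One can perturb the whole dynamics of the system~\cite{Fra99}, but arbitrarily small perturbations of the clocks may create behaviours that the system does not have~\cite{Pur00}. The work closest to ours keeps the automaton exact. Fr\"anzle, Shirmohammadi, Swaminathan and Worrell~\cite{FSSW18} decide a gap version of reachability for timed automata with finitely many cost observers, and Scoones, Shirmohammadi and Worrell~\cite{SSW24} extend this to negative rates. Their observers are never reset and are tested once, at the end of a finite run. A recursive program has unboundedly many stopwatches alive at once, and a temporal formula tests them unboundedly often.\vspace{0.1cm}

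\noindent\textbf{Our contribution.} We introduce \emph{Local-time Nested Temporal Logic} (\LNTL). It extends \NMITLS with future and past modalities for local time along abstract paths, with arbitrary, possibly singular, intervals. Our main result (Theorem~\ref{thm:main}) is that satisfiability of \LNTL and model checking of \VPTA against \LNTL are decidable up to any positive tolerance $\delta$ on the local-time constraints, in doubly exponential time. Nothing else is approximated or bounded. For the requirement above, the algorithm either establishes that all deadlines are met, or establishes that a genuine run of the system misses a deadline while no handler exceeds its budget by more than $\delta$. On formulas without local time the answer is exact.

The main obstacle is recursion. A caller can amplify a tiny difference between two clocks by accumulating it in a loop. A naive analysis therefore needs a finer precision for the caller than for its callees, and it does not terminate when the stack is unbounded. We show that the number of refinements can be bounded in terms of the number of clocks, whatever the depth of the stack. The reason is that a difference can be amplified only while some clocks are kept busy remembering it. This yields a finite description that lies between the exact and the $\delta$-relaxed input--output relation of each procedure (Theorem~\ref{thm:summary}). In general, such a description needs doubly exponential precision (Proposition~\ref{prop:precision}).

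We then show that neither the tolerance nor the nesting can be dropped (Theorem~\ref{thm:undec}). The exact problem is undecidable, as one expects from~\cite{HKPV98}. Moreover, if two threads are interleaved freely, then no algorithm can check their execution times even up to an arbitrary constant factor. Thus an unbounded stack of stopwatches can be handled approximately, while two interleaved stopwatches cannot. Table~\ref{tab:results} gives the overall picture.

\begin{table}[tb]
\centering
\caption{Model checking of \VPTA (new results in red).}\label{tab:results}
\smallskip
\begin{tabular}{lll}
\hline
Specification & Exact & With positive tolerance\\
\hline
\ECNTL, \NMITLS & \EXPTIME-complete~\cite{BMP18} & (no local time)\\
\LNTL & Undecidable, cf.~\cite{HKPV98} & {\color{red}In 2\EXPTIME}, \EXPTIME-hard\\
Two interleaved threads & Undecidable, cf.~\cite{HKPV98} & {\color{red}Undecidable for any factor}\\
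\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We use the setting of~\cite{BMP18}. Fix a finite set of propositions containing $\mathit{call}$, $\mathit{ret}$ and $\mathit{int}$. A letter is a set of propositions containing exactly one of these three. Accordingly, it is a call, a return, or internal. A \emph{timed word} $w=(\sigma,\tau)$ is a nonempty finite or infinite sequence of letters $\sigma_i$ with non-decreasing timestamps $\tau_i\geq 0$, which diverge if $w$ is infinite.\vspace{0.1cm}

\noindent\textbf{Abstract paths and caller paths.} Calls and returns are matched like parentheses, and some may remain unmatched. The \emph{abstract successor} of a call is its matching return, if there is one. The abstract successor of any other position $i$ is $i+1$, provided that $i+1$ exists and is not a return. A \emph{maximal abstract path} (\MAP) is a maximal sequence of positions linked by abstract successors. Each position lies on exactly one \MAP, and at most one \MAP is infinite. The \emph{caller} of $i$ is the last call before $i$ that is unmatched or is matched after $i$. We write $\mathit{Pos}(\glob,i)$ for the set of all positions, $\mathit{Pos}(\abs,i)$ for the \MAP of $i$, and $\mathit{Pos}(\caller,i)$ for the set consisting of $i$ and its iterated callers.\vspace{0.1cm}

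\noindent\textbf{Visibly pushdown timed automata.} A \VPTA $\Au$ is a timed automaton with a stack over a finite alphabet. It pushes one symbol on a call, pops one on a return (or reads the bottom symbol if the stack is empty), and leaves the stack alone on internal letters. Clocks start from $0$ and may be reset by transitions. Guards are conjunctions of constraints $x\in I$, where $I$ is an interval with endpoints in $\Nat\cup\{\infty\}$. Acceptance is by final states on finite words and by a B\"uchi condition on infinite words. We write $\Lang(\Au)$ for the accepted language in either case. Numbers are encoded in binary.\vspace{0.1cm}

\noindent\textbf{The logic \NMITLS.} Formulas are built from $\top$ and propositions by $\neg$, $\vee$, the modalities $\U^{\mathit{dir}}_J$ for $\mathit{dir}\in\{\glob,\abs\}$, and the modalities $\Si^{\mathit{dir}}_J$ for $\mathit{dir}\in\{\glob,\abs,\caller\}$. Here $J$ is a nonsingular interval with endpoints in $\Nat\cup\{\infty\}$ that is unbounded or contains $0$. We have $(w,i)\models\varphi_1\U^{\mathit{dir}}_J\varphi_2$ if there is $j>i$ in $\mathit{Pos}(\mathit{dir},i)$ such that $\tau_j-\tau_i\in J$, $\varphi_2$ holds at $j$, and $\varphi_1$ holds at all positions of $\mathit{Pos}(\mathit{dir},i)$ strictly between $i$ and $j$. The since modalities are symmetric. We omit $J$ when it is $[0,\infty)$, and $\Box\varphi$ abbreviates $\varphi\wedge\neg(\top\U^\glob\neg\varphi)$. The number of distinct subformulas of $\varphi$ is $|\varphi|$.

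\begin{theorem}[{\cite[Lemma~1, Theorems~3 and~4]{BMP18}}]\label{thm:bmp}
For an \NMITLS formula $\varphi$, one can construct in exponential time a \VPTA with $O(|\varphi|)$ clocks accepting the finite (resp., infinite) models of $\varphi$. If all the intervals are $[0,\infty)$, then no clocks are needed.
\end{theorem}

\section{Budget machines}\label{sec:machines}

In this section we solve the combinatorial core of the problem. We use a model in which clocks are replaced by registers over the ordered unit interval. The translation, which follows a known correspondence between clocks and registers~\cite{FHL16}, is given in Section~\ref{sec:decision}.

Fix $k\geq 2$. A \emph{valuation} is a tuple $v\in[0,1]^k$, with coordinates $v(1),\ldots,v(k)$. A \emph{set of marks} is a finite set $\Pi\subseteq[0,1]$ containing $0$ and $1$. Its \emph{cells} are the open intervals between consecutive marks. A \emph{$\Pi$-automorphism} is an increasing bijection of $[0,1]$ fixing every mark. It can be chosen independently on each cell. Automorphisms act on tuples coordinatewise, and the orbits are called \emph{$\Pi$-types}. So the type of a tuple says how its coordinates are ordered among themselves and with respect to the marks. A union of $\Pi$-types is \emph{$\Pi$-invariant}. Such a set is also $\Pi'$-invariant for all $\Pi'\supseteq\Pi$.

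A type is affinely isomorphic to a product of open simplices, so it is convex and relatively open. Its \emph{corners} are the vertices of its closure, that is, the points of the closure whose coordinates are all marks. There are at most $(2k|\Pi|)^k$ types of valuations, each with at most $2^k$ corners. The \emph{$N$-grid} is the set of marks $\{0,1/N,\ldots,1\}$.

\begin{definition}
A \emph{budget machine} $\M$ with $k$ registers has a finite set $Q$ of $m\geq2$ states, an initial state $q_0$, a set $F\subseteq Q$, and a finite stack alphabet. Each stack symbol $\gamma$ has a \emph{budget} $\beta(\gamma)$, which is a closed subinterval of $[0,1]$ with rational endpoints. There is also a rational \emph{bottom budget} $b\in[0,1]$. There are finitely many transitions, of two kinds:
\begin{compactitem}
\item \emph{push} and \emph{pop} transitions $(q,\gamma,q')$, which leave the valuation unchanged;
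\item \emph{steps} $(q,R,c,q')$, where the \emph{label} $R$ is a $\{0,1\}$-invariant set of pairs of valuations and $c\in\{0,1\}$. If $c=1$, then $v(1)\leq v'(1)$ for all $(v,v')\in R$.
\end{compactitem}
A step changes the valuation from $v$ to any $v'$ with $(v,v')\in R$, at \emph{cost} $c\cdot(v'(1)-v(1))$.
\end{definition}

All the runs that we consider start with the empty stack, and each of their pushes has a matching pop. The part of a run between a push of $\gamma$ and its matching pop is a \emph{$\gamma$-block}, and we view it as a run in its own right. The \emph{own cost} of a run is the total cost of the steps that lie in none of its blocks. For $\delta\geq0$, a run is \emph{$\delta$-correct} if each of its $\gamma$-blocks, at any depth, has own cost at distance at most $\delta$ from $\beta(\gamma)$. A run is \emph{$\delta$-accepting} if it is infinite and $\delta$-correct, starts from $(q_0,\mathbf{0})$, has own cost at most $b+\delta$, and visits $F$ with the empty stack infinitely often.

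For a triple $Z=(q,\gamma,q')$, the \emph{summary} $R^\delta_Z$ is the set of pairs $(v,v')$ such that some finite $\delta$-correct run from $(q,v)$ to $(q',v')$ has own cost at distance at most $\delta$ from $\beta(\gamma)$. The rest of the section proves the following result.

\begin{theorem}\label{thm:summary}
Given a budget machine $\M$ and a rational $0<\delta\leq1$, one can do the following in time $(m/\delta)^{2^{O(k\log k)}}$ times a polynomial in the size of the input.
\begin{compactenum}
\item Compute a grid $G$ and $G$-invariant sets $S_Z$ such that $R^0_Z\subseteq S_Z\subseteq R^\delta_Z$ for all $Z$.
\item Answer ``yes'' if $\M$ has a $0$-accepting run, and ``no'' if it has no $\delta$-accepting run.
\end{compactenum}
\end{theorem}

\subsection{Machines without a stack}\label{sec:flat}

A \emph{flat $\Pi$-machine} $\Hm$ has only steps, but their labels may be arbitrary $\Pi$-invariant sets. We analyse such machines with versions of known tools: threshold rounding~\cite{HMP92}, the corner-point abstraction~\cite{BBL08}, and the synchronised rounded runs of~\cite{FSSW18}.

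A \emph{$\Pi$-path} is a finite or infinite sequence $(e_0,T_0)(e_1,T_1)\ldots$ such that the $e_i$ are consecutive steps of $\Hm$, each $T_i$ is a $\Pi$-type contained in the label of $e_i$, and the second projection of $T_i$ equals the first projection of $T_{i+1}$. A sequence of valuations $v_0,v_1,\ldots$ is a \emph{realization} of the path if $(v_i,v_{i+1})\in T_i$ for all $i$. It is a \emph{corner sequence} if $(v_i,v_{i+1})$ is a corner of $T_i$ for all $i$. In both cases its cost is computed as for runs, and is a sum of non-negative terms.

The runs of $\Hm$ are exactly the realizations of its $\Pi$-paths. Moreover, every $\Pi$-path has a realization. Indeed, given $v_i$ in the first projection of $T_i$, take $(u,u')\in T_i$ and an automorphism $h$ with $h(u)=v_i$, and put $v_{i+1}=h(u')$.

\begin{lemma}\label{lem:corner}
Let $\pi$ be a $\Pi$-path.
\begin{compactenum}
\item If $\pi$ is finite, the closure of the set of costs of its realizations is the interval between the least and the greatest cost of its corner sequences.
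\item If $\pi$ is infinite, it has a realization of cost less than a real number $B$ iff \emph{(a)} some corner sequence has cost less than $B$, and \emph{(b)} every corner of every $T_i$ occurs at index $i$ in a corner sequence of finite cost.
\end{compactenum}
\end{lemma}

\begin{proof}
In each cell, choose a threshold uniformly and independently. Let $f$ fix the marks and send each point of a cell to the left endpoint if it is below the threshold, and to the right endpoint otherwise. The expectation of $f(x)$ is $x$. The map $f$ turns a realization of cost $C$ into a corner sequence of expected cost $C$, and each corner of each $T_i$ is obtained with positive probability. This gives one inclusion in~(1). It also gives the necessity of~(a) and~(b), since a cost with finite expectation is almost surely finite.

For the other inclusion in~(1), take a convex combination of corner sequences and of one realization. If the realization has a positive coefficient, however small, then the result is again a realization.

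Finally, assume~(a) and~(b). Take the sequence given by~(a) and countably many sequences witnessing~(b). Combine them with positive coefficients of sum $1$, where those of the latter sequences are so small that the cost stays below $B$. At index $i$ we get a convex combination of all the corners of $T_i$ with positive coefficients, which is a point of $T_i$.
\end{proof}

The \emph{corner graph} of $\Hm$ for $\Pi$ has nodes $(q,t,u_1,u_2)$, where $q$ is a state, $t$ is a $\Pi$-type of valuations, and $u_1,u_2$ are corners of $t$. Consider a step $e$ from $q$ to $q'$, a type $T$ in its label with projections $t$ and $t'$, and corners $(u_1,u_1')$ and $(u_2,u_2')$ of $T$. For each such choice there is an edge from $(q,t,u_1,u_2)$ to $(q',t',u'_1,u'_2)$. The edge has two weights, namely the costs of $e$ on the two corners. Thus a path of the graph is a $\Pi$-path together with two corner sequences. The graph has at most $m(8k|\Pi|)^k$ nodes.

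To study the runs from $(q,v)$ to $(q',v')$, we add the coordinates of $v$ and $v'$ to the marks. Then $\{v\}$ and $\{v'\}$ are types, and the runs in question are the realizations of the paths from $(q,\{v\},v,v)$ to $(q',\{v'\},v',v')$.

\begin{lemma}\label{lem:effective}
Let $\Pi$ be the $D$-grid and $\Hm$ a flat $\Pi$-machine. The following questions are decidable in time polynomial in the size of the input, in $(kD)^k$, and in $2^{2^k}$.
\begin{compactenum}
\item Given states $q,q'$, valuations $v,v'\in\Pi^k$ and rationals $B'<B\leq2$, is there a run from $(q,v)$ to $(q',v')$ with cost in $(B',B)$?
\item Given a rational $B\leq 2$, is there an infinite run from $(q_0,\mathbf 0)$ of cost less than $B$ that visits $F$ infinitely often?
\end{compactenum}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:corner}(1), the first question asks for a path in the corner graph whose first weight is less than $B$ and whose second weight is greater than $B'$. Weights are multiples of $1/D$, and it is enough to count them up to $3$.

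For the second question, we check the conditions of Lemma~\ref{lem:corner}(2) by B\"uchi automata reading $\Pi$-paths. For~(a), an automaton guesses a corner sequence and stores its cost so far. For~(b), note that every corner of $T_i$ can be extended backwards to index $0$, by rounding a realization. So~(b) says that every corner has a forward extension that is eventually free of cost. An alternating automaton checks this by launching one copy for each corner. The copy guesses the extension, and moves to accepting states when it guesses that no more cost will be incurred. Since the type is read from the input, a corner valuation is described by a vector in $\{\mathit{left},\mathit{right}\}^k$. Hence $O(2^k)$ states suffice, and there is an equivalent nondeterministic automaton with $2^{O(2^k)}$ states~\cite{MH84}. We intersect both automata with the automaton of the $\Pi$-paths that start from $(q_0,\{\mathbf 0\})$ and visit $F$ infinitely often, and test emptiness.
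\end{proof}

A small change of the endpoints of a long run can change its cost a great deal. The next lemma shows that the cost can be restored by changing how often loops are taken. For $0<\eps\leq1$ and $M\in\Nat$, put
\[
n(M)=m\,\bigl(8k(M+2k)\bigr)^k,\qquad \kappa(M)=\frac{\eps^2}{200\,n(M)^2}.
\]

\begin{lemma}[Continuity]\label{lem:cont}
Suppose that a flat $\Pi$-machine with $m$ states has a run from $(q,v)$ to $(q',v')$ of cost $C\leq2$. Let $h$ be a $\Pi$-automorphism that moves each coordinate of $v$ and $v'$ by at most $\kappa(|\Pi|)$. Then there is a run from $(q,h(v))$ to $(q',h(v'))$ whose cost is within $\eps$ of $C$.
\end{lemma}

\begin{proof}
Write $n=n(|\Pi|)$ and $\kappa=\kappa(|\Pi|)$. Let $\Pi_1$ consist of $\Pi$ and the coordinates of $v$ and $v'$, and let $\Pi_2=h(\Pi_1)$. Since $h$ preserves all the labels, it induces an isomorphism between the corner graphs for $\Pi_1$ and $\Pi_2$, apart from the weights. We identify the two graphs, which have at most $n$ nodes.

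By Lemma~\ref{lem:corner}(1), there are a path between the source and target nodes, with weights $C_1$ and $C_2$ for $\Pi_1$, and a number $s\in[0,1]$ such that $C=sC_1+(1-s)C_2$. Combine the two weights of each edge with the coefficients $s$ and $1-s$. Call the result $\omega$ for $\Pi_1$ and $\omega'$ for $\Pi_2$. Each original weight is zero or a difference of two marks. Hence on every edge $|\omega-\omega'|\leq2\kappa$, and $\omega=0$ iff $\omega'=0$.

Cut the path at the first visit of each node, and erase simple cycles inside each part until none is left. What remains is a path with at most $n^2$ edges that still visits all the nodes of the original path. So each erased cycle can be reinserted any number of times.

Call an erased cycle \emph{heavy} if its $\omega$-weight is at least $\eps/4$, and \emph{light} otherwise. Reinsert the heavy cycles, of which there are at most $8/\eps$ counting repetitions. The resulting path has at most $9n^2/\eps$ edges, so its $\omega$-weight and its $\omega'$-weight differ by at most $18\kappa n^2/\eps<\eps/10$.

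Let $C_0$ be the total $\omega$-weight of the light cycles. If $C_0>0$, choose a light cycle of positive $\omega$-weight. Its $\omega'$-weight is positive and at most $\eps/4+2\kappa n<\eps/3$. Insert it so many times that its copies have total $\omega'$-weight within $\eps/3$ of $C_0$.

The $\omega'$-weight of the final path is within $\eps/2$ of $C$, and it lies between the costs of the two corner sequences of this path for $\Pi_2$. Lemma~\ref{lem:corner}(1) now gives the required run.
\end{proof}

Note that the bound $\kappa(|\Pi|)$ depends on the number of marks but not on their positions.

\subsection{Choosing the precision}\label{sec:marks}

We would like to apply Lemma~\ref{lem:cont} to a block after replacing its sub-blocks by steps. If these steps are invariant for the $N$-grid, then the lemma asks for the much finer precision $\kappa(N+1)$ at the endpoints of the block. The following construction removes this circularity.

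From now on, $\eps=\delta/(4k+3)$. Put $N_{k+1}=\lceil2/\eps\rceil$. For $j=k,\ldots,0$, let $N_j$ be the least multiple of $N_{j+1}$ such that
\[
1/N_j\leq\kappa(N_{j+1}+2k+1).
\]
Let $G_j$ be the $N_j$-grid, so that $G_0\supseteq G_1\supseteq\cdots\supseteq G_{k+1}$, and put $G=G_0$. Since $N_j\leq(mkN_{j+1}/\eps)^{O(k)}$, we have $N_0\leq(m/\delta)^{2^{O(k\log k)}}$.

A valuation \emph{occupies} a cell if one of its coordinates lies in it. A set $V$ of valuations \emph{holds} a cell if every $v\in V$ occupies it.

\begin{lemma}\label{lem:marks}
One can assign a set of marks $\Pi(V)$ to each nonempty set $V$ of valuations so that:
\begin{compactenum}
\item $G_{k+1}\subseteq\Pi(V)\subseteq G$;
\item if $\emptyset\neq V'\subseteq V$, then $\Pi(V')\subseteq\Pi(V)$;
\item every cell of $\Pi(V)$ held by $V$ has length at most $\kappa(|\Pi(V)|)$.
\end{compactenum}
\end{lemma}

\begin{proof}
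For an interval $J$, let $o(V,J)=\min_{v\in V}|\{r: v(r)\in J\}|$. Let $o_j(V)$ be the sum of $o(V,J)$ over the cells $J$ of $G_j$. If $J_1,\ldots,J_p$ are disjoint subintervals of $J$, then
\begin{equation}\label{eq:super}
o(V,J_1)+\cdots+o(V,J_p)\leq o(V,J).
\end{equation}
Hence $o_0(V)\leq o_1(V)\leq\cdots\leq o_{k+1}(V)\leq k$. The \emph{level} of $V$ is the least $j\in\{0,\ldots,k\}$ with $o_{j+1}(V)\leq j$. Minimality gives $o_j(V)\geq j$, which is trivial for $j=0$. Therefore
\[
o_j(V)=o_{j+1}(V)=j.
\]
Call the cells of $G_j$ held by $V$ the \emph{fine cells} of $V$. There are at most $k$ of them. Let $\Pi(V)$ consist of $G_{j+1}$ and the endpoints of the fine cells. Then $G_{j+1}\subseteq\Pi(V)\subseteq G_j$, which gives~(1).

For~(2), note that $o(V',J)\geq o(V,J)$ for all $J$. So the level $j'$ of $V'$ is at least $j$. If $j'>j$, then $\Pi(V')\subseteq G_{j'}\subseteq G_{j+1}\subseteq\Pi(V)$. If $j'=j$, then the sums $o_j(V')$ and $o_j(V)$ are equal, and hence equal term by term. The two sets then have the same fine cells.

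For~(3), the fine cells are cells of $\Pi(V)$, and their length is $1/N_j\leq\kappa(|\Pi(V)|)$ because $|\Pi(V)|\leq N_{j+1}+2k+1$. Suppose that $V$ holds another cell of $\Pi(V)$. This cell lies in a cell of $G_{j+1}$ and is disjoint from the fine cells. By~\eqref{eq:super}, $o_{j+1}(V)\geq o_j(V)+1$, a contradiction.
\end{proof}

\subsection{Computing the summaries}\label{sec:saturation}

Let $S=(S_Z)$ be a family of $G$-invariant sets. The flat $G$-machine $\M[S]$ has the states and the steps of $\M$. In addition, for each push $(p,\gamma,q)$ and each pop $(q',\gamma,p')$, it has a \emph{summary step} from $p$ to $p'$ with label $S_{(q,\gamma,q')}$ and no cost.

As usual for recursive machines~\cite{ABE05}, we compute $S$ by saturation. Let $D=N_0\lceil(2k+1)/\kappa(|G|)\rceil$. The \emph{samples} of a $G$-type $T$ of pairs of valuations are its points with all coordinates on the $D$-grid. Every point of $T$ is within $\kappa(|G|)$ of a sample in each coordinate. Indeed, a cell contains at most $2k$ distinct coordinates. These can be moved to distinct points of the $D$-grid inside the cell, in the same order, by at most $(2k+1)/D$ each.

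For $Z=(q,\gamma,q')$, say that $T$ \emph{passes the test for $Z$} if, for each sample $(v,v')$ of $T$, the machine $\M[S]$ has a run from $(q,v)$ to $(q',v')$ whose cost is at distance less than $(4k+2)\eps$ from $\beta(\gamma)$. This is decidable by Lemma~\ref{lem:effective}(1). The algorithm starts with all $S_Z$ empty. As long as some type $T\not\subseteq S_Z$ passes the test for $Z$, it adds $T$ to $S_Z$.

\begin{lemma}[Soundness]\label{lem:sound}
Throughout the algorithm, $S_Z\subseteq R^\delta_Z$ for all $Z$.
\end{lemma}

\begin{proof}
Suppose that the inclusions hold and that $T$ passes the test for $Z$. Each point of $T$ is the image of a sample under a $G$-automorphism that moves its coordinates by at most $\kappa(|G|)$. The run for this sample has cost at most $2$. By Lemma~\ref{lem:cont}, $\M[S]$ has a run for the given point whose cost is at distance at most $(4k+3)\eps=\delta$ from $\beta(\gamma)$. Replace each summary step by a push, a block given by the inclusions, and a pop. The result is a $\delta$-correct run of $\M$ whose own cost is that cost.
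\end{proof}

Let $S$ now be the final family. For a finite run $\rho$ of $\M$, let $V(\rho)$ be the set of all its valuations, including those inside blocks. The next lemma is the central step. Its special case $h=h'=\mathrm{id}$ gives $R^0_Z\subseteq S_Z$.

\begin{lemma}[Completeness]\label{lem:complete}
Let $Z=(q,\gamma,q')$, and let $\rho$ be a finite $0$-correct run from $(q,v)$ to $(q',v')$ with own cost in $\beta(\gamma)$. Let $\Pi(V(\rho))\subseteq\Pi\subseteq G$, and let $h,h'$ be $\Pi$-automorphisms that agree on every cell of $\Pi$ held by $V(\rho)$. Then $(h(v),h'(v'))\in S_Z$.
\end{lemma}

\begin{proof}
We use induction on the length of $\rho$, and prove the following claim.
\begin{quote}
For all $h,h'$ as in the statement, $\M[S]$ has a run from $(q,h(v))$ to $(q',h'(v'))$ whose cost is within $(4k+1)\eps$ of the own cost of $\rho$.
\end{quote}
This is enough. Composing $h$ and $h'$ with the same $G$-automorphism preserves the hypothesis on them. So the claim applies to every point in the $G$-type of $(h(v),h'(v'))$. This type therefore passes the test for $Z$, and it is contained in $S_Z$ because the algorithm has stopped.

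\smallskip\noindent\emph{Interpolating between $h$ and $h'$.}
Let $v_0,\ldots,v_L$ be the sequence of all the valuations of $\rho$. For $0\leq t\leq L$, let $P_t$ be the set of cells of $\Pi$ held by $\{v_0,\ldots,v_t\}$, and $P'_t$ the set of those held by $\{v_t,\ldots,v_L\}$. Let $g_t$ be the $\Pi$-automorphism that equals $h$ on the cells in $P_t$, equals $h'$ on the cells in $P'_t$, and is the identity elsewhere. This is well defined, since the cells in $P_t\cap P'_t$ are held by $V(\rho)$. We have $g_0(v_0)=h(v)$ and $g_L(v_L)=h'(v')$. Moreover, for $s\leq t$,
\begin{equation}\label{eq:agree}
g_s\text{ and }g_t\text{ agree on every cell of $\Pi$ held by }\{v_s,\ldots,v_t\},
\end{equation}
because such a cell is in $P_s$ iff it is in $P_t$, and it is in $P'_s$ iff it is in $P'_t$.

As $t$ grows, $P_t$ shrinks and $P'_t$ grows, and both have at most $k$ elements. So the pair $(P_t,P'_t)$ changes at most $2k$ times. Call $t$ an \emph{outer} index if the stack is empty at $t$. Two consecutive outer indices are linked either by a step, or by a push, a block and a pop. Divide the outer indices into maximal groups of consecutive ones with the same pair $(P_t,P'_t)$. There are at most $2k+1$ groups, and at most $2k$ links between different groups. We build the required run from one piece for each group and one for each such link. The piece for indices $s\leq t$ leads from $g_s(v_s)$ to $g_t(v_t)$, between the same states as in $\rho$, and changes the cost by at most $\eps$.

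\smallskip\noindent\emph{A link that is a step.}
Here $t=s+1$. Let $g$ equal $g_s$ on the cells occupied by $v_s$, and $g_t$ elsewhere. By~\eqref{eq:agree}, $g$ maps $(v_s,v_t)$ to $(g_s(v_s),g_t(v_t))$. So the latter pair belongs to the label of the step. Since $\Pi\supseteq G_{k+1}$, each coordinate moves by at most $\eps/2$, and the cost changes by at most $\eps$.

\smallskip\noindent\emph{A link that contains a block.}
The block $\rho'$ satisfies $V(\rho')=\{v_s,\ldots,v_t\}$, and $\Pi(V(\rho'))\subseteq\Pi$ by Lemma~\ref{lem:marks}(2). By~\eqref{eq:agree}, the induction hypothesis applies to $\rho'$, $\Pi$, $g_s$ and $g_t$. Hence a summary step leads from $g_s(v_s)$ to $g_t(v_t)$.

\smallskip\noindent\emph{A group.}
Let $s$ and $t$ be its first and last index. Put $g=g_s=g_t$, $V'=\{v_s,\ldots,v_t\}$ and $\Pi'=\Pi(V')$. By Lemma~\ref{lem:marks}(2), $\Pi'\subseteq\Pi$. Let $\Hm$ be the flat $\Pi'$-machine obtained from $\M[S]$ by replacing each label with the union of the $\Pi'$-types that it contains. The steps of $\M$ are unaffected. Each block $\rho'$ between $s$ and $t$ satisfies $\Pi(V(\rho'))\subseteq\Pi'$. The induction hypothesis, applied with $\Pi'$ and two equal automorphisms, shows that the whole $\Pi'$-type of its pair of endpoints lies in the corresponding label of $\M[S]$. Hence the configurations at the outer indices of the group form a run of $\Hm$, of cost at most $1$.

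The map $g$ is a $\Pi'$-automorphism. It moves only points of the cells in $P_t\cup P'_s$, and these cells are held by $V'$. Each of them lies in a cell of $\Pi'$, which is then also held by $V'$. By Lemma~\ref{lem:marks}(3), $g$ moves every point by at most $\kappa(|\Pi'|)$. Lemma~\ref{lem:cont} gives a run of $\Hm$, and hence of $\M[S]$, from $g(v_s)$ to $g(v_t)$ whose cost is within $\eps$ of the cost of the group.

\smallskip
Concatenating the at most $4k+1$ pieces proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summary}]
Part~(1) follows from Lemmas~\ref{lem:sound} and~\ref{lem:complete}. For part~(2), use Lemma~\ref{lem:effective}(2) to decide whether $\M[S]$ has an infinite run from $(q_0,\mathbf0)$ of cost less than $b+\delta$ that visits $F$ infinitely often. A $0$-accepting run of $\M$ yields such a run when its outermost blocks are contracted to summary steps. Conversely, such a run yields a $\delta$-accepting run of $\M$ when its summary steps are expanded.

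The number of $G$-types of pairs, $(kD)^k$, and $2^{2^k}$ are all bounded by $(m/\delta)^{2^{O(k\log k)}}$. The number of tests is polynomial in the number of types and of triples $Z$. The time bound follows.
\end{proof}

\section{The Local-Time Nested Temporal Logic}\label{sec:logic}

Let $w=(\sigma,\tau)$ be a timed word. The gap between positions $i$ and $i+1$ is \emph{active} if $i$ is not a call and $i+1$ is not a return. Both ends of an active gap lie on the same \MAP. For positions $i\leq j$ of a \MAP $\nu$, the \emph{local time} from $i$ to $j$ is
\[
\lambda(i,j)=\sum\{\tau_{r+1}-\tau_r\ :\ r\in\nu,\ i\leq r<j,\ r\text{ is not a call}\}.
\]
Equivalently, it is $\tau_j-\tau_i$ minus the time from call to return of each call that $\nu$ jumps over between $i$ and $j$.

The logic \LNTL adds to the syntax of \NMITLS the clauses $\varphi\,\U^\loc_I\varphi$ and $\varphi\,\Si^\loc_I\varphi$, where $I$ is any nonempty interval with endpoints in $\Nat\cup\{\infty\}$. The new modalities can be nested freely with the old ones. They are interpreted like $\U^\abs_I$ and $\Si^\abs_I$, with local time in place of the difference of timestamps.

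We also need a semantics with a tolerance. For $d\geq0$, let
\[
I^{d}=\{t\geq0:\exists s\in I.\ |s-t|\leq d\},\qquad
I^{-d}=\{t\geq0:\forall s\geq0.\ |s-t|\leq d\Rightarrow s\in I\}.
\]
For a real number $d$ of either sign, the relation $\models_d$ is defined like $\models$, with two changes. The modalities $\U^\loc_I$ and $\Si^\loc_I$ use $I^d$ in place of $I$, and $(w,i)\models_d\neg\varphi$ iff $(w,i)\not\models_{-d}\varphi$. The intervals of the other modalities are not changed. We write $w\models_d\varphi$ for $(w,0)\models_d\varphi$. So $\models_0$ is the exact semantics, a positive $d$ weakens the formula, and a negative $d$ strengthens it. Distinguishing the signs of $d$ and $d+e$, one checks that for $t'\geq0$,
\begin{equation}\label{eq:shift}
t\in I^d\text{ and }|t-t'|\leq e\quad\Longrightarrow\quad t'\in I^{d+e}.
\end{equation}
In particular, $w\models_d\varphi$ implies $w\models_{d'}\varphi$ for all $d'\geq d$.

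\begin{definition}
The input of the \emph{gap problem} is a \VPTA $\Au$, an \LNTL formula $\varphi$, and rationals $d<d'$. The answer must be ``yes'' if $w\models_d\varphi$ for some $w\in\Lang(\Au)$. It must be ``no'' if $w\models_{d'}\varphi$ for no $w\in\Lang(\Au)$. Otherwise either answer is allowed.
\end{definition}

Two special cases are of interest, for a rational $\delta>0$.
\begin{compactitem}
\item \emph{Satisfiability up to $\delta$.} Take $\Au$ universal, $d=0$ and $d'=\delta$.
\item \emph{Model checking up to $\delta$.} Take the formula $\neg\varphi$, $d=0$ and $d'=\delta$. The answer ``no'' shows that all the words of $\Au$ satisfy $\varphi$ exactly. The answer ``yes'' shows that $w\not\models_{-\delta}\varphi$ for some $w\in\Lang(\Au)$.
\end{compactitem}\vspace{0.1cm}

We give three examples. Suppose that internal events $\mathit{entry}_A$ and $\mathit{exit}$ delimit the body of each procedure $A$, and that $p_A$ marks the calls to $A$.
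\begin{compactitem}
\item \emph{Execution budgets.} The formula $\varphi_A=\Box(\mathit{entry}_A\rightarrow\top\,\U^\loc_{[l_A,u_A]}\mathit{exit})$ says that each activation of $A$ runs for between $l_A$ and $u_A$ time units, however often it is suspended.
\item \emph{Deadlines under nested preemption.} The formula $\bigwedge_A\varphi_A\rightarrow\bigwedge_A\Box\bigl(p_A\rightarrow(\neg\top)\,\U^\abs_{[0,D_A]}\top\bigr)$ says that if all budgets are respected, then each call to $A$ returns within $D_A$ units of wall-clock time.
\item \emph{Frozen local clocks.} The formula $\Box\bigl(\mathit{test}_{x,I}\rightarrow(\neg\mathit{reset}_x)\,\Si^\loc_I\,\mathit{reset}_x\bigr)$ enforces guards $x\in I$ on a clock $x$ that is private to each activation and is frozen during calls. A procedure may have any number of such clocks.
\end{compactitem}

\subsection{Decision procedure for the logic \LNTL}\label{sec:decision}

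We reduce the gap problem to Theorem~\ref{thm:summary}. The idea is to let each activation emit a tick after every $\eta$ units of its local time. A \VPTA evaluates the formula by counting ticks, and budgets ensure that the ticks are correctly spaced.

Fix an instance $(\Au,\varphi,d,d')$. By monotonicity we may assume $d'-d\leq2$. Let $c_\varphi$ be the largest constant in $\varphi$, and put
\[
e=\frac{d'-d}{2},\qquad d_0=d+e,\qquad K=\lceil c_\varphi+|d|+|d'|\rceil+2,\qquad \eta=\frac1{\lceil3/e\rceil},\qquad \delta=\frac{\eta^2}{K}.
\]

A \emph{ticking} $\hat w$ of $w$ is a timed word obtained by inserting in each active gap finitely many positions labelled $\{\mathit{int},\tick\}$, where $\tick$ is a new proposition. The ticks join the \MAP of their gap, and local times between old positions do not change. The ticks cut each \MAP into \emph{segments}. A segment is \emph{closed} if it ends with a tick, and \emph{open} otherwise. At most one segment is infinite.

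For $\delta'\geq0$, the ticking is \emph{$\delta'$-paced} if the total local time of each closed segment is in $[\eta-\delta',\eta+\delta']$, and that of each open segment is at most $\eta+\delta'$. Every word has a $0$-paced ticking: insert a tick whenever the local time since the start of a \MAP first reaches a positive multiple of $\eta$.

For old positions $i<j$ on the same \MAP, let $\hat\lambda(i,j)$ be $\eta$ times the number of ticks of that \MAP between them. We write $(\hat w,i)\Vdash_x\psi$ if $(w,i)\models_x\psi$ holds when $\lambda$ is replaced by $\hat\lambda$.

\begin{lemma}\label{lem:ticks}
Let $\hat w$ be a $\delta$-paced ticking of $w$. Then $w\models_d\varphi$ implies $\hat w\Vdash_{d_0}\varphi$, and $\hat w\Vdash_{d_0}\varphi$ implies $w\models_{d'}\varphi$.
\end{lemma}

\begin{proof}
If $\hat\lambda(i,j)=n\eta$, then $(n-1)(\eta-\delta)\leq\lambda(i,j)\leq(n+1)(\eta+\delta)$. For $n\leq K/\eta$ this gives $|\lambda(i,j)-\hat\lambda(i,j)|\leq3\eta\leq e$. For $n>K/\eta$, both values exceed $K-1$. In that case, for an interval $I$ of $\varphi$ and $|x|\leq|d|+|d'|$, each of the two values belongs to $I^x$ iff $I$ is unbounded.

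Consider all $x$ such that $|x|$ and $|x+e|$ are at most $|d|+|d'|$. By the above and~\eqref{eq:shift}, if one of $\lambda(i,j)$ and $\hat\lambda(i,j)$ is in $I^x$, then the other is in $I^{x+e}$. A simultaneous induction on subformulas shows that $\models_x$ implies $\Vdash_{x+e}$ and that $\Vdash_x$ implies $\models_{x+e}$, at every old position. For a negation, each implication is the contrapositive of the other one at $-x-e$. It remains to take $x=d$ and $x=d_0$.
\end{proof}

\begin{lemma}\label{lem:vpta}
One can construct in doubly exponential time a \VPTA $\Bu$, with $O(|\varphi|)$ more clocks than $\Au$, that accepts exactly the tickings $\hat w$ of words $w\in\Lang(\Au)$ such that $\hat w\Vdash_{d_0}\varphi$.
\end{lemma}

\begin{proof}
For each subformula $\psi$ and each $x\in\{d_0,-d_0\}$, introduce a proposition $q_{\psi,x}$. It is false at ticks, and is meant to hold at an old position $i$ iff $(\hat w,i)\Vdash_x\psi$. We require $q_{\varphi,d_0}$ at position $0$. At all old positions, we require $q_{\psi,x}$ to be equivalent to the semantic clause for $\psi$, written in terms of the propositions of the immediate subformulas. For instance, $q_{\neg\psi,x}\leftrightarrow\neg q_{\psi,-x}$. By induction, these requirements force the intended meaning.

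The requirements for the subformulas whose main operator is not a local-time modality form an \NMITLS formula with $O(|\varphi|)$ subformulas, to be evaluated on the word without ticks. Take its \VPTA from Theorem~\ref{thm:bmp}. Let both this automaton and $\Au$ skip ticks by self-loops.

For $\psi=\psi_1\U^\loc_I\psi_2$, write $q_r$ for $q_{\psi_r,x}$ and define
\begin{align*}
\chi_0&=q_1\,\U^\abs q_2, & \chi_{n+1}&=q_1\,\U^\abs(\tick\wedge\chi_n),\\
\chi'_0&=(q_1\vee\tick)\,\U^\abs q_2, & \chi'_{n+1}&=q_1\,\U^\abs(\tick\wedge\chi'_n).
\end{align*}
On $\hat w$, the formula $\chi_n$ asks for a witness of the until after exactly $n$ ticks, and $\chi'_n$ asks for one after at least $n$ ticks. The clause for $\psi$ is the disjunction of the $\chi_n$ with $n\leq K/\eta$ and $n\eta\in I^x$, together with $\chi'_{K/\eta+1}$ if $I$ is unbounded. The since modalities are symmetric. These requirements form an untimed formula with $O(|\varphi|K/\eta)$ subformulas. Theorem~\ref{thm:bmp} gives an automaton for it of doubly exponential size and without clocks.

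Finally, a finite automaton checks that ticks occur only in active gaps, and finitely often in each. We take the product of the four automata and project away the propositions $q_{\psi,x}$.
\end{proof}

\begin{lemma}\label{lem:tomachine}
Let $\Bu$ be a \VPTA that accepts only tickings and has $k-1\geq1$ clocks and largest constant $c$. One can construct a budget machine $\M$ with $k$ registers, in time polynomial in $|\Bu|$, $(k(c+3))^k$ and $\log(1/\eta)$, such that for all $\delta'\geq0$ the machine $\M$ has a $\delta'$-accepting run iff $\Bu$ accepts a $\delta'$-paced word.
\end{lemma}

\begin{proof}
The machine guesses a word, always one letter ahead, and simulates $\Bu$ on it. It keeps track in its control of whether the stack is empty.

\emph{Clocks.} Register $1$ holds the position of the current instant within the current time unit. For each clock $x$, a register $x$ holds the value that register $1$ had at the last reset of $x$. The control stores the number $n_x$ of time units begun since that reset, capped at $c+2$. Below the cap, the value of the clock is $n_x+v(1)-v(x)$. At the cap, it exceeds $c$. So for a given control state each guard is a $\{0,1\}$-invariant condition. A reset copies $v(1)$ to $v(x)$ and sets $n_x$ to $0$.

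Time passes by two kinds of steps. A \emph{delay} replaces $v(1)$ by any value in $[v(1),1]$. A \emph{wrap} changes $v(1)$ from $1$ to $0$ and increments every $n_x$. Delays in active gaps have cost coefficient $1$, and all other steps have coefficient $0$.

\emph{Calls.} The machine guesses whether each call is matched, and pushes the symbol chosen by $\Bu$ only if it is. These symbols have budget $[0,0]$. A call guessed to be unmatched, or a return on which $\Bu$ reads its bottom symbol, is allowed only when no call guessed to be matched is pending. No such return is allowed after a call guessed to be unmatched. Since every push of a run has a matching pop, the guesses are correct in accepting runs.

\emph{Segments.} A position starts a \MAP iff it is position $0$, an unmatched return, or a non-return that follows a call. It ends a \MAP iff it is an unmatched call, or a non-call that is followed by a return or by the end of the word. So the machine knows where segments start and end. A segment is opened just before the first position of a \MAP or just after a tick. The machine then guesses whether the segment is closed or open, and pushes a symbol with budget $[\eta,\eta]$ or $[0,\eta]$, respectively. Just after the last position of the segment, it pops this symbol and checks the guess. These operations nest properly with those for calls, because a segment that contains a matched call also contains its return.

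When the stack is empty, the machine may instead guess that the new segment is infinite. It then pushes nothing, and from then on it forbids ticks at the empty stack, unmatched calls and unmatched returns. The bottom budget is $\eta$.

During an active gap, the top of the stack is the symbol of the segment containing the gap, or the stack is empty if that segment is infinite. Hence the own cost of the block of a segment is its local time. The blocks of calls have own cost $0$. The own cost of the whole run is the local time of the infinite segment, or $0$ if there is none.

\emph{Acceptance.} For infinite words, we need infinitely many letters, wraps, and accepting states of $\Bu$. The usual cyclic counter checks this. At the end of each round it waits for the stack to be empty, which happens infinitely often, and then signals acceptance. For finite words, once $\Bu$ has accepted and the stack is empty, the machine moves to an accepting state with an idle loop.
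\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Over finite (resp., infinite) timed words, the gap problem for \VPTA and \LNTL is solvable in doubly exponential time. In particular, so are satisfiability and model checking up to any given rational tolerance $\delta>0$ on the local-time constraints. If the formula, the tolerances and the number of clocks are fixed, then the time is polynomial in the size of the automaton and in the value of its largest constant.
\end{theorem}

\begin{proof}
Construct $\Bu$ and $\M$ by Lemmas~\ref{lem:vpta} and~\ref{lem:tomachine}, adding a dummy clock if necessary. Return the answer of Theorem~\ref{thm:summary}(2) for $\M$ and $\delta=\eta^2/K$.

If $w\models_d\varphi$ for some $w\in\Lang(\Au)$, then by Lemma~\ref{lem:ticks} the automaton $\Bu$ accepts a $0$-paced ticking of $w$. So $\M$ has a $0$-accepting run and the answer is ``yes''. Conversely, if the answer is ``yes'', then $\M$ has a $\delta$-accepting run. So $\Bu$ accepts a $\delta$-paced ticking of some $w\in\Lang(\Au)$, and $w\models_{d'}\varphi$ by Lemma~\ref{lem:ticks}.

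The number $k$ of registers is linear in the input, $1/\delta$ is at most exponential, and $|\M|$ is at most doubly exponential. The bound of Theorem~\ref{thm:summary} is therefore doubly exponential. Under the assumptions of the last sentence, $k$ and $\delta$ are constants and $|\M|$ is polynomial.
\end{proof}

The problem is \EXPTIME-hard, since without local-time modalities it is the exact problem of~\cite{BMP18}. Theorem~\ref{thm:main} also tells us by how much a system meets or misses its specification. Define the \emph{margin} $\mu(\Au,\varphi)=\inf\{d: w\models_d\varphi\text{ for all }w\in\Lang(\Au)\}$.

\begin{corollary}
If $\mu(\Au,\varphi)$ is finite, then it can be computed to any precision from $\Au$ and $\varphi$.
\end{corollary}

\begin{proof}
Fix a rational $\delta>0$. For $n\in\mathbb Z$, solve the gap problem for $\neg\varphi$ with $d=-(n+1)\delta$ and $d'=-n\delta$. The answer ``yes'' implies $\mu\geq n\delta$, and ``no'' implies $\mu\leq(n+1)\delta$. So the answer is ``yes'' for all small enough $n$ and ``no'' for all large enough $n$. Search for an $n$ with answer ``yes'' at $n$ and ``no'' at $n+1$. Then $n\delta\leq\mu\leq(n+2)\delta$.
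\end{proof}

\section{Exact local time and interleaved threads}\label{sec:undec}

In a nested word, a suspended activation resumes only after the one that suspended it has finished. We show that Theorem~\ref{thm:main} depends on this.

Consider finite timed words of internal letters, with propositions $\mathit{start}$, $\mathit{end}$, $\theta_1$ and $\theta_2$. The last two never hold together, and $\theta_r\in\sigma_i$ means that thread $r$ runs from $\tau_i$ to $\tau_{i+1}$. For $C\geq1$, a word is \emph{$C$-balanced} if each $\mathit{start}$ is followed by an $\mathit{end}$, and between each $\mathit{start}$ and the next $\mathit{end}$ the running time of each thread lies in $[1/C,C]$. This is the analogue for two threads of the budget formula $\varphi_A$.

\begin{theorem}\label{thm:undec}\mbox{}
\begin{compactenum}
\item There is a fixed \LNTL formula against which exact model checking of \VPTA is undecidable, over finite (resp., infinite) timed words.
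\item Let $C\geq1$ be any integer. There is no algorithm that, given a timed automaton, answers ``yes'' if it accepts a $1$-balanced word and ``no'' if it accepts no $C$-balanced word.
\end{compactenum}
\end{theorem}

Part~(1) is essentially the stopwatch theorem of~\cite{HKPV98}. We obtain both parts by one reduction from the halting problem for Minsky two-counter machines~\cite{Min67}. Such a machine starts with both counters at $0$. Each instruction either increments a counter, or tests it for zero and decrements it if it is positive.

An \emph{interval program} is a nondeterministic finite-state program with finitely many variables. Each variable $a$ holds a subinterval of $[0,1]$ of positive length $|a|$, and $\mathbf 1$ denotes $[0,1]$. The program can guess, copy and compare endpoints, and it has a test $a\approx b$. Let $E=\max(2,C^2)$ and $\|a\|=-\log_E|a|\geq0$. A terminating execution is \emph{ideal} if at each test $|a|=|b|=1/n$ for some integer $n$. It is \emph{tolerant} if at each test $\|a\|$ and $\|b\|$ differ by at most $1$.

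\begin{lemma}\label{lem:minsky}
For a Minsky machine $M$, one can construct an interval program that has an ideal execution if $M$ halts, and has no tolerant execution otherwise.
\end{lemma}

\begin{proof}
The macro $\mathsf{loop}(a)\{P\}$ cuts $[0,1]$ from left to right into finitely many pieces. For each piece $p$, it tests $p\approx a$ and runs $P$. In a tolerant execution, the number $n$ of iterations satisfies $\bigl|\log_En-\|a\|\bigr|\leq1$.

The macro $\mathsf{prod}(c,a,b)$ is $\mathsf{loop}(a)\{\mathsf{loop}(b)\{P\}\}$, where $P$ cuts the next piece $p$ of a third partition of $[0,1]$ and tests $p\approx c$. At the end, this partition must be complete. In a tolerant execution, $\|c\|$ is within $3$ of $\|a\|+\|b\|$. The macro can be executed ideally whenever $|a|$ and $|b|$ are reciprocals of integers and $|c|=|a|\,|b|$.

The program guesses $u$ and $f$, and runs $\mathsf{loop}(f)$ with an empty body and exactly $E^{10}$ iterations, counted in the control. It sets $z$, $a_1$ and $a_2$ to $\mathbf1$, and then simulates $M$ as follows.
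\begin{compactitem}
\item For every instruction, it first guesses $z'$, runs $\mathsf{prod}(z',z,f)$, and sets $z:=z'$.
\item To increment counter $r$, it guesses $a'$, runs $\mathsf{prod}(a',a_r,u)$, and sets $a_r:=a'$.
\item To decrement counter $r$, it guesses $a'$, runs $\mathsf{prod}(a_r,a',u)$, and sets $a_r:=a'$.
\item To take the zero branch for counter $r$, it tests $a_r\approx\mathbf1$.
\item At the halting instruction, it tests $u\approx z$ and terminates.
\end{compactitem}
If $M$ halts after $T$ instructions, there is an ideal execution with $|f|=E^{-10}$, $|u|=E^{-10T}$ and $|a_r|=|u|^{n_r}$, where $n_r$ is the current value of counter $r$.

Conversely, consider a tolerant execution that simulates $T$ instructions. If $T=0$, then $M$ halts at once, so assume $T\geq1$. We have $\|f\|\geq9$, so $\|z\|\geq6T$ at the end, and $\|u\|\geq6T-1>3T+1$. At any point, let $n_r\in\mathbb Z$ be the number of increments of counter $r$ so far minus the number of decrements. Then $\|a_r\|$ is within $3T$ of $n_r\|u\|$. Since $\|a_r\|\geq0$, we always have $n_r\geq0$. At a zero branch $\|a_r\|\leq1$, so $n_r=0$. Hence the simulated computation is that of $M$, and $M$ halts.
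\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
A timed automaton can execute all the instructions of an interval program other than $a\approx b$, by the wrapping technique of~\cite{HKPV98}. A reference clock is reset at each integer time. A point $x\in(0,1)$ is stored in a clock that is reset whenever it reaches $1$, which happens at the times with fractional part $x$. Endpoints equal to $0$ or $1$ are recorded in the control. In one time unit the automaton meets all the stored points in order. So it can compare them, copy one or guess a new one, and it can emit events at the two endpoints of a variable.

For~(2), implement $a\approx b$ by $\mathit{start}$, then an arbitrary number $n\geq1$ of rounds, and then $\mathit{end}$. A round takes two time units. Thread $1$ runs exactly during $a$ in the first unit, and thread $2$ runs exactly during $b$ in the second. (This way of testing that a length is $1/n$ is taken from~\cite{FSSW18}.) The running times are $n|a|$ and $n|b|$. So an ideal execution gives a $1$-balanced word, and a $C$-balanced word gives a tolerant execution. By Lemma~\ref{lem:minsky}, an algorithm as in~(2) would decide halting.

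For~(1), implement $a\approx b$ by $\mathit{start}$, two time units, and $\mathit{end}$, where both events are internal events of the main procedure. The main procedure runs during $a$ in the first unit and outside $b$ in the second. It spends the rest of the two units inside calls. Its local time from $\mathit{start}$ to $\mathit{end}$ is $|a|+1-|b|$. Hence the formula $\psi=\Box\bigl(\mathit{start}\rightarrow(\neg\mathit{end})\,\U^\loc_{[1,1]}\mathit{end}\bigr)$ says that $|a|=|b|$ at every test. Ideal executions have this property, and executions with this property are tolerant. So all the words of the automaton satisfy $\neg\psi$ iff $M$ does not halt. For infinite words, add an idle loop at the end.
\end{proof}

The same loops show that the grid of Theorem~\ref{thm:summary} cannot be made singly exponential.

\begin{proposition}\label{prop:precision}
For each $j\geq1$ there are a budget machine with $O(j)$ states and registers and a triple $Z$ with the following property. If $S_Z$ is invariant for the $N$-grid and $R^0_Z\subseteq S_Z\subseteq R^{1/2}_Z$, then $N\geq2^{2^j}$.
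\end{proposition}

\begin{proof}
Store intervals $a_0,\ldots,a_j$ in pairs of registers. The machine can pay $|a_i|$ by moving register $1$ across $a_i$. We define blocks $P_0,\ldots,P_j$, all with budget $[1,1]$. The block $P_0$ pays $|a_0|$ twice. The block $P_{i+1}$ runs two nested loops, each of which cuts $[0,1]$ into pieces. Every piece is copied to $a_i$ and submitted to a sub-block $P_i$, and every inner iteration pays $|a_{i+1}|$. Let $Z$ be the triple of $P_j$.

By induction, $P_i$ can be run with exact budgets when $|a_i|=2^{-2^i}$. With tolerance $1/2$, it can be run only when $|a_i|\geq l_i$, where $l_0=1/4$ and $l_{i+1}=l_i^2/2$. So $S_Z$ contains a pair with $a_j=[0,2^{-2^j}]$. If $N<2^{2^j}$, then the right endpoint of $a_j$ lies in the first cell of the grid. An automorphism can then make $|a_j|$ smaller than $l_j$, which contradicts $S_Z\subseteq R^{1/2}_Z$.
\end{proof}

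\section{Conclusions}

We have extended the decidable timed context-free temporal logics of~\cite{BMP18} with the execution time of procedure activations. Satisfiability and model checking of \VPTA remain decidable if any positive tolerance is allowed on the local-time constraints, with all wall-clock constraints kept exact. Without the tolerance the model-checking problem is undecidable, and for two interleaved threads no constant-factor tolerance helps.

Two questions remain open. The first is the exact complexity of the gap problem, which lies between \EXPTIME and 2\EXPTIME. Proposition~\ref{prop:precision} limits summaries based on a uniform grid, but it is not a lower bound for all algorithms. The second concerns local time accumulated along \emph{caller} paths, which corresponds to passing a clock by value~\cite{TW10}. There a single delay counts towards unboundedly many budgets on different branches of the call tree, and our proof does not cover this case.

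\begin{thebibliography}{99}\small

\bibitem{ABE05} R.~Alur, M.~Benedikt, K.~Etessami, P.~Godefroid, T.~Reps, M.~Yannakakis. Analysis of recursive state machines. \emph{ACM TOPLAS} 27(4), 2005.

\bibitem{AD94} R.~Alur, D.~L.~Dill. A theory of timed automata. \emph{Theoretical Computer Science} 126(2), 1994.

\bibitem{AEM04} R.~Alur, K.~Etessami, P.~Madhusudan. A temporal logic of nested calls and returns. In \emph{TACAS}, 2004.

\bibitem{AM04} R.~Alur, P.~Madhusudan. Visibly pushdown languages. In \emph{STOC}, 2004.

\bibitem{BMP10} M.~Benerecetti, S.~Minopoli, A.~Peron. Analysis of timed recursive state machines. In \emph{TIME}, 2010.

\bibitem{BHS12} B.~B\'erard, S.~Haddad, M.~Sassolas. Interrupt timed automata: verification and expressiveness. \emph{Formal Methods in System Design} 40(1), 2012.

\bibitem{BER94} A.~Bouajjani, R.~Echahed, R.~Robbana. On the automatic verification of systems with continuous variables and unbounded discrete data structures. In \emph{Hybrid Systems II}, 1994.

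\bibitem{BBL08} P.~Bouyer, E.~Brinksma, K.~G.~Larsen. Optimal infinite scheduling for multi-priced timed automata. \emph{Formal Methods in System Design} 32(1), 2008.

\bibitem{BLM08} P.~Bouyer, K.~G.~Larsen, N.~Markey. Model checking one-clock priced timed automata. \emph{Logical Methods in Computer Science} 4(2), 2008.

\bibitem{BMP18} L.~Bozzelli, A.~Murano, A.~Peron. Timed context-free temporal logics. In \emph{GandALF}, EPTCS 277, pp.~235--249, 2018. arXiv:1911.08406.

\bibitem{FKPY07} E.~Fersman, P.~Krcal, P.~Pettersson, W.~Yi. Task automata: schedulability, decidability and undecidability. \emph{Information and Computation} 205(8), 2007.

\bibitem{FHL16} D.~Figueira, P.~Hofman, S.~Lasota. Relating timed and register automata. \emph{Mathematical Structures in Computer Science} 26(6), 2016.

\bibitem{Fra99} M.~Fr\"anzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. In \emph{CSL}, 1999.

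\bibitem{FSSW18} M.~Fr\"anzle, M.~Shirmohammadi, M.~Swaminathan, J.~Worrell. Costs and rewards in priced timed automata. In \emph{ICALP}, 2018. arXiv:1803.01914.

\bibitem{HKPV98} T.~A.~Henzinger, P.~W.~Kopke, A.~Puri, P.~Varaiya. What's decidable about hybrid automata? \emph{Journal of Computer and System Sciences} 57(1), 1998.

\bibitem{HMP92} T.~A.~Henzinger, Z.~Manna, A.~Pnueli. What good are digital clocks? In \emph{ICALP}, 1992.

\bibitem{LOY15} G.~Li, M.~Ogawa, S.~Yuen. Nested timed automata with frozen clocks. In \emph{FORMATS}, 2015.

\bibitem{Min67} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{MH84} S.~Miyano, T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science} 32, 1984.

\bibitem{Pur00} A.~Puri. Dynamical properties of timed automata. \emph{Discrete Event Dynamic Systems} 10, 2000.

\bibitem{SSW24} A.~Scoones, M.~Shirmohammadi, J.~Worrell. Reachability for multi-priced timed automata with positive and negative rates. arXiv:2407.18131, 2024.

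\bibitem{TW10} A.~Trivedi, D.~Wojtczak. Recursive timed automata. In \emph{ATVA}, 2010.

\end{thebibliography}

\end{document}
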